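\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}

\begin{document}

\title{How Far Can Stations Replace Days?\\ Lower Bounds for the Threshold Approach to Spatial Extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Threshold methods for spatial extremes pool exceedances over $n$ stations and $T$ days. Under a second-order condition of index $\rho$, balancing bias and variance suggests the rate $(nT)^{-\rho/(1+2\rho)}$. We ask when any estimator of Smith or Brown--Resnick dependence can reach this rate. The days are independent, the stations are drawn at random from an expanding $d$-dimensional region, and the second-order condition holds uniformly over pairs of sites. We assume either spatial strong mixing of order $r^{-\tau}$ with $\tau>d$, or no mixing at all ($\tau=0$).

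We obtain a sharp answer for $0<\rho\le1/3$, and for all $0<\rho<1$ in Brown--Resnick models on a lattice that allow a variogram exponent below two. In these cases the usual rate is uniformly attainable if and only if $\tau\ge d(1+1/\rho)$ or $n=O(T^{\rho/(1+\rho)})$. Beyond this boundary the minimax rate is $\max\{T,(nT)^{\tau/(d+\tau)}\}^{-\rho/(1+\rho)}$, so there is a polynomial range of $n$ over which extra stations do not improve the rate. The censored pairwise likelihood attains the minimax rate there when its threshold is lowered.
\end{abstract}

\section{Introduction}

Records of extreme rainfall or temperature are short, and it is common to compensate by using many stations. Dependence between stations is usually described by a max-stable model, such as that of Smith \cite{smith} or the Brown--Resnick model \cite{ksh}. Padoan, Ribatet and Sisson \cite{prs} fitted these models to maxima by pairwise likelihood. Jeon and Smith \cite{js} and Huser and Davison \cite{hd} fitted them to threshold exceedances, using the censoring scheme of \cite{stc}.

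Jeon and Smith studied this estimator with a rising threshold, a fixed number of days, and the expanding stochastic design of Lahiri \cite{lahiri}. Their main assumptions are a second-order condition on bivariate tails and spatial strong mixing. They state a normal limit scaled by the square root of the number of exceedances, with a bias determined by the second-order term. If that term is of order $u^{-\rho}$ at a threshold $u$ with about $nT/u$ exceedances, the best choice of $u$ gives the rate
\begin{equation}\label{usual}
(nT)^{-\rho/(1+2\rho)}.
\end{equation}
In (\ref{usual}) a station is worth as much as a day, and the mixing rate that is assumed has no connection with $\rho$.

For independent observations, lower bounds of the form (\ref{usual}) go back to Hall and Welsh \cite{hw}; see \cite{dh} for tail dependence and \cite{drees} for risk constants. For dependent observations, Davis and Mikosch \cite{dm}, Cho, Davis and Ghosh \cite{cdg}, and Buhl and Kl\"uppelberg \cite{bk} prove central limit theorems for the empirical extremogram under mixing and anti-clustering conditions. Oesting and Rapp \cite{or} study the effect of long memory on tail dependence estimators for max-stable time series. These results concern particular estimators. We know of no lower bound, valid for all estimators of a spatial dependence parameter, that reflects the mixing rate.

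We prove such a bound. With mixing exponent $\tau$, the relevant quantity is
\begin{equation}\label{m}
m=m_{n,T}=\max\{T,\ (nT)^{\tau/(d+\tau)}\}.
\end{equation}
For $\tau=0$ or $\tau>d$, the censored pairwise likelihood attains the sum of (\ref{usual}) and $m^{-\rho/(1+\rho)}$. Where the second term dominates, no estimator does better, provided that $\rho\le1/3$, or that $\rho<1$ and the model is a lattice Brown--Resnick model other than Smith's. In the remaining cases with $\rho<1$ we prove the weaker lower bound $m^{-\rho/(2-2\rho)}$.

The proof places part of the storm activity in large, rare regions, none of which is likely to meet the sample. Long rare stretches are a classical way of showing that mixing conditions are sharp \cite{davydov,dmr}. The difficulty here is that the hidden storms must change the dependence parameter, while the field must match the parametric model to second order at every lag and every level. Section 2 gives the model and the conditions, and Section 3 constructs the fields. Section 4 contains the rates, and Section 5 discusses their scope. Technical proofs are in the Appendix.

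\section{Models and conditions}

Let $G$ be $\R^d$ with Lebesgue measure or $\Z^d$ with counting measure. A \emph{cell} is a translate of $Q=[0,1)^d\cap G$. We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable. Positive constants $c,C$ may change from line to line. They never depend on $n$, $T$, lags or levels.

\subsection{Max-stable dependence}

For $\theta=(\Sigma,\alpha)$ let $\gamma_\theta(h)=(h^\top\Sigma^{-1}h)^{\alpha/2}$. With $a=\sqrt{\gamma_\theta(h)}$, the bivariate Brown--Resnick distribution function is $\exp(-V_\theta)$, where
\[
V_\theta(h;x,y)=\frac1x\Phi\Big(\frac a2+\frac1a\log\frac yx\Big)+\frac1y\Phi\Big(\frac a2+\frac1a\log\frac xy\Big).
\]
The limiting joint tail is $\Lambda_\theta(h;x,y)=1/x+1/y-V_\theta(h;x,y)$, with $\Lambda_\theta(0;x,y)=1/\max(x,y)$. Put $\chi_\theta(h)=\Lambda_\theta(h;1,1)=2\{1-\Phi(a/2)\}$.

The parameter set is $\Theta=\mathcal S\times[\alpha_-,\alpha_+]$. Here $\mathcal S$ is a compact convex set of positive definite matrices with nonempty interior, and $0<\alpha_-\le\alpha_+\le2$. The Smith model is the case $\alpha_-=\alpha_+=2$.

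\subsection{Second-order condition and mixing}

Fix $0<\rho<1$, $\tau\ge0$ and $K\ge1$. Let $\cP=\cP(\rho,\tau,K)$ be the set of laws of positive, measurable, stationary random fields $X$ on $G$ with the following properties.
\begin{itemize}
\item[(A1)] For some $\theta=\theta(P)\in\Theta$, all $h\in G$ and all $x,y\ge1$,
\[
\big|P\{X(0)>x,\ X(h)>y\}-\Lambda_\theta(h;x,y)\big|\le K(xy)^{-(1+\rho)/2}.
\]
\item[(A2)] If $S_1,S_2\subset G$ are at distance at least $r\ge1$ and their union is covered by $M$ cells, then
\[
|P(A\cap B)-P(A)P(B)|\le KMr^{-\tau}
\]
for all events $A$ and $B$ determined by $X$ on $S_1$ and $S_2$, respectively.
\end{itemize}
Condition (A1) says that the error of the bivariate tail approximation above $u$ is $O(u^{-\rho})$ relative to the exceedance probability. Taking $h=0$ shows that $P\{X(0)>x\}=x^{-1}+O(x^{-1-\rho})$. Thus the marginal tail parameters are known, as in \cite{js}. Condition (A2) implies the mixing bound used in \cite{js,lahiri}, with distance factor $r^{-\tau}$ and a linear volume factor. For $\tau=0$ it is no restriction.

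\subsection{Sampling design and censored likelihood}

Let $R_n=[0,\lambda_n)^d\cap G$ with $\lambda_n^d\asymp n$. The stations $s_1,\dots,s_n$ are i.i.d.\ on $R_n$, with a density between $c/n$ and $C/n$. The daily fields $X_1,\dots,X_T$ are i.i.d.\ with law $P\in\cP$ and are independent of the stations. We observe the stations and all the values $X_t(s_i)$.

Given a threshold $u\ge1$ and two observations $X,X'$ at lag $h$, put $x=\max(X/u,1)$ and $y=\max(X'/u,1)$. Up to a term free of $\theta$, their censored log-likelihood under $\exp(-V_\theta)$ is
\begin{equation}\label{lik}
\ell_\theta(h;X,X')=-\frac Vu+
\begin{cases}
0,&X\le u,\ X'\le u,\\
\log(-V_x),&X>u,\ X'\le u,\\
\log(-V_y),&X\le u,\ X'>u,\\
\log(-V_{xy}+V_xV_y/u),&X>u,\ X'>u,
\end{cases}
\end{equation}
where $V=V_\theta(h;x,y)$ and subscripts denote partial derivatives. This is the likelihood of \cite{js}, with the number of days per year absorbed into the scale. We use the pairs $\cE=\{(i,j):1/2\le|s_j-s_i|\le3\}$ and let $\hat\theta_u$ maximize
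\[
\cL(\theta)=\frac u{nT}\sum_{t=1}^T\sum_{(i,j)\in\cE}\ell_\theta\big(s_j-s_i;X_t(s_i),X_t(s_j)\big)
\]
over $\Theta$.

\section{Fields with rare active regions}

\subsection{Storms}

Fix an interior point $\Sigma_*$ of $\mathcal S$. For a small $\eta\in(0,1]$ and $\beta\in I=[1,1+\eta]$, the parameter $\theta_\beta=(\beta^{-4/\alpha_-}\Sigma_*,\alpha_-)$ lies in $\Theta$. Its variogram is $\beta^2\gamma$, where $\gamma=\gamma_{\theta_1}$, and $|\theta_\beta-\theta_{\beta'}|\ge c|\beta-\beta'|$.

Let $W$ be a continuous centred Gaussian field with $W(0)=0$ and $\operatorname{Var}\{W(s)-W(s')\}=\gamma(s-s')$. Define
\[
Y_\beta=\beta W-\tfrac12\beta^2\gamma,\qquad L_\beta=\log\int_Ge^{Y_\beta},\qquad F_\beta=e^{Y_\beta-L_\beta},\qquad F^*_\beta(s)=\sup_{s+Q}F_\beta .
\]
This normalization of the storm shape comes from \cite{dy,dmi}. We often use
\begin{equation}\label{mgf}
Ee^{qY_\beta(s)}=\exp\{-q(1-q)\beta^2\gamma(s)/2\}.
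\end{equation}
Dots denote derivatives in $\beta$.

\begin{lemma}\label{shape}
Uniformly in $\beta\in I$, we have $\|F^*_\beta(s)\|_2\le Ce^{-c\gamma(s)}$, and $e^{-L_\beta}$, $\dot L_\beta$ and $\ddot L_\beta$ have bounded moments of every positive order.
\end{lemma}

The proof is in Appendix A. A \emph{storm} is a pair $(w,f)$ consisting of an anchor $w\in G$ and a positive function $f$. Let $\nu_\beta$ be the measure on storms obtained by setting $f=\zeta F(\cdot-w)$ under $\zeta^{-2}d\zeta\,dw\,P(F_\beta\in dF)$. It is invariant under simultaneous shifts of $w$ and $f$, and $\zeta=\int f$.

Lemma 5.2 of \cite{dmi} states that $E[e^{Y_\beta(w)}H_0(e^{Y_\beta})]=EH_0(e^{Y_\beta(\cdot-w)})$ whenever the functional $H_0$ is unchanged by multiplying its argument by a positive constant. Given a measurable $H\ge0$, apply this to $H_0(g)=\int\zeta^{-2}H(\zeta g/\!\int\! g)\,d\zeta$ and integrate over $w$. The result is
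\begin{equation}\label{tilt}
\int H(f)\,d\nu_\beta=\int_0^\infty r^{-2}EH(re^{Y_\beta})\,dr .
\end{equation}
In particular,
\begin{equation}\label{biv}
\nu_\beta\{f(0)>x,f(h)>y\}=E\min\{1/x,\ e^{Y_\beta(h)}/y\}=\Lambda_{\theta_\beta}(h;x,y).
\end{equation}

\subsection{Switching storms on and off}

Let $\mu_0,\mu_1,\dots$ be shift-invariant $\sigma$-finite measures on storms, and put $\mu=\sum_k\mu_k$. Storms of type $0$ may occur everywhere, and we set $p_0=1$. For each $k\ge1$ choose $p_k\in(0,1]$ and an integer $b_k\ge1$. Take independent Poisson processes on $G$ with intensities $p_k/b_k^d$, and attach a cube of side $b_k$ to each point of the $k$th process. The number $N_k(w)$ of such cubes covering $w$ is Poisson with mean $p_k$.

Given the cubes, generate a Poisson process of storms with intensity
\[
\Xi=\mu_0+\sum_{k\ge1}p_k^{-1}N_k(w)\,\mu_k,
\]
and let $X(s)=\max\{1,\sup f(s)\}$, where the supremum is over all these storms. This field is stationary, and $E\Xi=\mu$. We impose the following conditions, for all $h\in G$ and $x,y\ge1$.
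\begin{itemize}
\item[(S1)] $|\mu\{f(0)>x,f(h)>y\}-\Lambda_\theta(h;x,y)|\le C(xy)^{-(1+\rho)/2}$.
\item[(S2)] $\sum_{k\ge0}p_k^{-1/2}\mu_k\{f(0)>x\}\le Cx^{-(1+\rho)/2}$.
\item[(S3)] $\mu\{\sup_Qf>1,\ |w|\ge r\}\le C_q(1+r)^{-q}$ for all $r\ge0$ and $q>0$.
\item[(S4)] $\sum_{k\ge1:\,b_k\ge r}p_k\le Cr^{-\tau}$ for all $r\ge1$.
\end{itemize}

To hide one type of storm from a sample of size $(n,T)$, we will take
\begin{equation}\label{pb}
p=c_*/m,\qquad b=\lceil(nT/m)^{1/d}\rceil,
\end{equation}
with a small constant $c_*<1$. Since $nT/m=\min\{n,(nT)^{d/(d+\tau)}\}$, we have
\begin{equation}\label{pb2}
b\le C\lambda_n,\qquad p\le2^\tau b^{-\tau}.
\end{equation}

\begin{proposition}\label{switch}
Assume (S1)--(S4).
\begin{itemize}
\item[(i)] The law of $X$ belongs to $\cP(\rho,\tau,K)$ and has parameter $\theta$. The value of $K$ depends on the construction only through the constants in (S1)--(S4).
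\item[(ii)] Suppose that $T\le n^{1+1/\rho}$ and that $(p_k,b_k)$ is given by (\ref{pb}). If $c_*$ is small enough, the probability that a storm of type $k$ exceeds $1$ somewhere in $R_n$ on any of the $T$ days is at most $1/8+o(1)$ as $n\to\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
By (S3), only finitely many storms exceed $1$ on a bounded set, so $X$ is well defined. Let $B_1=\{f(0)>x\}$ and $B_2=\{f(h)>y\}$. A joint exceedance is caused by one storm or by two different storms. Its conditional probability given $\Xi$ therefore lies between $1-e^{-\Xi(B_1\cap B_2)}$ and $\Xi(B_1\cap B_2)+\Xi(B_1)\Xi(B_2)$. Hence
\begin{equation}\label{poisson}
\big|P\{X(0)>x,X(h)>y\}-\mu(B_1\cap B_2)\big|\le\|\Xi(B_1)\|_2\,\|\Xi(B_2)\|_2 .
\end{equation}
We have $\|N_k(w)/p_k\|_2\le(2/p_k)^{1/2}$. Minkowski's inequality and (S2) give $\|\Xi(B_1)\|_2\le Cx^{-(1+\rho)/2}$, and similarly for $B_2$. Together with (S1), this proves (A1).

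It is enough to prove (A2) for $r\ge6\sqrt d$. Let $D_i$ be the $r/3$-neighbourhood of $S_i$. Build $X^{(i)}$ only from storms that are anchored in $D_i$ and have type $0$ or a type $k$ with $b_k\sqrt d<r/3$. No cube of such a type meets both $D_1$ and $D_2$, so $X^{(1)}$ and $X^{(2)}$ are independent.

We have $X=X^{(i)}$ on $S_i$ unless one of two things happens. A storm anchored outside $D_i$ may exceed $1$ on $S_i$, which has probability at most $CMr^{-\tau}$ by (S3). Or a cube with $b_k\sqrt d\ge r/3$ may meet $D_i$. For each such $k$ this has probability at most $CMp_k$, and these probabilities sum to at most $CMr^{-\tau}$ by (S4). This proves (A2).

For (ii), let $D$ be the $\lambda_n$-neighbourhood of $R_n$. By (\ref{pb}) and (\ref{pb2}), the expected number of type $k$ cubes meeting $D$ during the $T$ days is at most $CTnp/b^d\le Cc_*$. Choose $c_*$ to make this at most $1/8$. The expected number of storms anchored outside $D$ that exceed $1$ on $R_n$ is at most $C_qTn\lambda_n^{-q}$. This tends to zero for large $q$.
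\end{proof}

\subsection{Two ways of changing the parameter}

Condition (S2) limits the share of storms that can be hidden, and the limit is less severe at higher levels. Our first device therefore treats storms of different strengths separately.

Take a smooth $\varphi\ge0$ supported in $[-1,1]$ with $\sum_{j\in\Z}\varphi(t-j)=1$. Define the \emph{layers} $\nu_{\beta,j}=\varphi(\log\zeta-j)\,\nu_\beta$. For given $h,x,y$, put $z=\sqrt{xy}$, $q_1=(1+\rho)/2$, and
\[
J_j(\beta)=\nu_{\beta,j}\{f(0)>x,f(h)>y\},\qquad \Delta_j=\min\{z^{-1},\ e^{q_1j}z^{-1-q_1}\}.
\]
Since $0<\rho<q_1$, splitting the sum at $e^j=z$ gives
\begin{equation}\label{sumD}
\sum_{j\in\Z}e^{-\rho j}\Delta_j\le Cz^{-1-\rho}.
\end{equation}

\begin{lemma}\label{layers}
For $\beta,\beta',\beta''\in I$ and $\sigma\in[0,1]$, we have $J_j(\beta)\le C\Delta_j$ and
\begin{multline}\label{taylor}
|(1-\sigma)J_j(\beta')+\sigma J_j(\beta'')-J_j(\beta)|\\
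\le C\Delta_j\big\{|(1-\sigma)\beta'+\sigma\beta''-\beta|+\sigma(1-\sigma)(\beta''-\beta')^2\big\}.
\end{multline}
Moreover,
\begin{align}
\nu_{\beta,j}\{f(0)>x\}&\le\min\{x^{-1},\ Ce^{-j/2}x^{-1/2}\},\label{marg}\\
\nu_{\beta,j}\{\textstyle\sup_Qf>1,\ |w|\ge r\}&\le C_qe^{-j/2}(1+r)^{-q}.\label{far}
\end{align}
\end{lemma}

The proof is in Appendix A. By (\ref{taylor}), a large change of parameter in a small share of the storms imitates a small change in all of them.

The second device is specific to the lattice, where censored storms with nearby parameters have almost the same law. Let $\Pi_{\beta,l}$ be the law of the field $\max(Y_\beta,-l)$, and write $\mathrm H^2(\Pi,\Pi')=\int(\sqrt{d\Pi}-\sqrt{d\Pi'})^2$.

\begin{lemma}\label{hell}
If $G=\Z^d$ and $\alpha_-<2$, then for all $l\ge0$ and $\beta,\beta'\in I$,
\[
\mathrm H(\Pi_{\beta,l},\Pi_{\beta',l})\le C|\beta-\beta'|\,e^{(1-\rho)l/4}.
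\]
\end{lemma}

The proof is in Appendix B.

\section{Attainable rates for the dependence parameter}

\subsection{Upper bound}

\begin{theorem}\label{upper}
Let $0<\rho<1$, let $\tau=0$ or $\tau>d$, and take
\[
u=\min\{(nT)^{1/(1+2\rho)},\ m^{1/(1+\rho)}\}.
\]
Then, for all $n,T\ge1$ and $\xi>0$,
\[
\sup_{P\in\cP}P\Big(|\hat\theta_u-\theta(P)|>\xi\big\{(nT)^{-\rho/(1+2\rho)}+m^{-\rho/(1+\rho)}\big\}\Big)\le C(\xi^{-2}+n^{-1}).
\]
\end{theorem}

\begin{proof}
See Appendix C.
\end{proof}

No separate anti-clustering condition is needed, because (A1) at large lags supplies one.

\subsection{Lower bound}

\begin{theorem}\label{lower}
Let $0<\rho<1$, $\tau\ge0$ and $T=T_n\le n^{1+1/\rho}$. Put $\kappa=\min\{1+\rho,\,2-2\rho\}$, so that $\kappa=1+\rho$ when $\rho\le1/3$. There are constants $K_0$ and $c>0$ such that the following holds for every $K\ge K_0$ and every sequence of estimators $\hat\theta_n$. The estimators may use the values of $X_1,\dots,X_T$ on the whole of $R_n$.
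\begin{itemize}
\item[(a)] We have
\[
\liminf_{n\to\infty}\ \sup_{P\in\cP}P\big(|\hat\theta_n-\theta(P)|\ge c\,m^{-\rho/\kappa}\big)\ge3/8 .
\]
\item[(b)] If $m\to\infty$, there is a single $P\in\cP$, not depending on $n$, with
\[
\limsup_{n\to\infty}P\big(|\hat\theta_n-\theta(P)|\ge c\,m^{-\rho/\kappa}\big)\ge3/8 .
\]
\item[(c)] If $G=\Z^d$ and $\alpha_-<2$, then (a) holds with $\kappa$ replaced by $1+\rho$.
\end{itemize}
\end{theorem}

\begin{proof}
We use a two-point argument. Suppose that two groups of laws have parameter sets at distance at least $2\varepsilon$. Suppose also that, under each law, the data are within total variation distance $1/8+o(1)$ of one reference distribution. Under the reference distribution, $\hat\theta_n$ is at distance at least $\varepsilon$ from one of the two parameter sets with probability at least $1/2$. Every law in that group then gives an error of at least $\varepsilon$ with probability at least $3/8-o(1)$.

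\medskip
\noindent\emph{Construction for (a) and (b).} Take sample sizes $n_1<n_2<\cdots$, and let $(p_k,b_k)$ be given by (\ref{pb}) for $(n_k,T_{n_k})$. Put
\[
j_k=\lceil\kappa^{-1}\log(1/p_k)\rceil,\qquad \delta_k=\tfrac13\eta\,e^{-\rho j_k}.
\]
For (b), choose the $n_k$ so sparse that
\[
p_{k+1}\le p_k/2,\qquad\delta_{k+1}\le\delta_k/4,\qquad n_kT_{n_k}e^{-j_{k+1}/2}\to0 .
\]
For (a), use only one stage, with $n_1=n$, $j_2=\infty$ and $\delta_k=0$ for $k\ge2$. Given $\omega_k\in\{0,1\}$, put $\beta_k=1+\sum_{l\le k}\omega_l\delta_l$. Thus $\beta_0=1$. Let $\beta_\infty$ be the limit.

Put the layers $\nu_{1,j}$ with $0\le j<j_1$ into $\mu_0$. For $j_k\le j<j_{k+1}$, let $\sigma_j=\min\{1,e^{\rho(j-2j_k)}\}$ and put
\begin{equation}\label{split}
(1-\sigma_j)\,\nu_{\beta_{k-1},\,j}\ \text{ into }\mu_0,\qquad
\sigma_j\,\nu_{\beta_{k-1}+\omega_k\delta_k/\sigma_j,\,j}\ \text{ into }\mu_k .
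\end{equation}
All these parameters lie in $I$, because $\delta_k/\sigma_j\le\eta/3$ and $\sum_k\delta_k\le4\eta/9$.

\medskip
\noindent\emph{Verification of (S1)--(S4) with $\theta=\theta_{\beta_\infty}$.} The mixture (\ref{split}) has mean parameter $\beta_k$, and
\[
|\beta_k-\beta_\infty|\le\tfrac43\delta_{k+1}\le e^{-\rho j}\qquad(j<j_{k+1}).
\]
This bound also covers the layers below $j_1$, with $k=0$. The variance of the parameter in (\ref{split}) is zero for $j\ge2j_k$. Otherwise it is at most $\delta_k^2/\sigma_j\le e^{-\rho j}$. By (\ref{taylor}), the contribution of layer $j\ge0$ therefore differs from $J_j(\beta_\infty)$ by at most $Ce^{-\rho j}\Delta_j$. Each omitted layer $j<0$ satisfies $J_j(\beta_\infty)\le C\Delta_j\le Ce^{-\rho j}\Delta_j$. Now (\ref{biv}) and (\ref{sumD}) give (S1).

On $[j_k,2j_k]$ the function $\sigma_j^2e^{-(1-\rho)j}$ is log-linear, with end values $e^{-(1+\rho)j_k}$ and $e^{-(2-2\rho)j_k}$. It decreases after $2j_k$. Both end values are at most $e^{-\kappa j_k}\le p_k$, so $p_k^{-1/2}\sigma_j\le e^{(1-\rho)j/2}$. By (\ref{marg}), the sum in (S2) is at most
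\[
2\sum_{j\ge0}e^{(1-\rho)j/2}\min\{x^{-1},Ce^{-j/2}x^{-1/2}\}\le Cx^{-(1+\rho)/2}.
\]
Condition (S3) follows from (\ref{far}). Condition (S4) follows from (\ref{pb2}) and $p_{k+1}\le p_k/2$. Hence all these fields belong to $\cP$ once $K\ge K_0$.

\medskip
\noindent\emph{Conclusion of (a) and (b).} Consider the sample of size $(n_k,T_{n_k})$, and delete all storms of type $k$ and all storms in layers $j\ge j_{k+1}$. By Proposition \ref{switch}(ii) and (\ref{far}), this changes the data with probability at most
\[
1/8+o(1)+Cn_kT_{n_k}e^{-j_{k+1}/2}=1/8+o(1).
\]
The law of what remains depends only on $\omega_1,\dots,\omega_{k-1}$, and we take it as the reference distribution. Given these bits, the values of $\beta_\infty$ compatible with $\omega_k=0$ and with $\omega_k=1$ are separated by at least $2\delta_k/3$. Also $\delta_k\ge c\,m^{-\rho/\kappa}$ at this sample size. With one stage, the two-point argument proves (a). Choosing $\omega_1,\omega_2,\dots$ in turn, each time in the unfavourable group, proves (b).

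\medskip
\noindent\emph{Construction for (c).} Take one hidden type, with $(p_1,b_1)=(p,b)$ from (\ref{pb}). Put
\[
u=p^{-1/(1+\rho)},\qquad\delta=\eta u^{-\rho},\qquad\nu^0=\nu_1,\qquad\nu^1=\nu_{1+\delta}.
\]
Restrict $\nu^0$ and $\nu^1$ to $\{\sup f>u\}$, and take their images under $f\mapsto\max(f,u)$. Let $\pi_0$ and $\pi_1$ be the densities of these images with respect to their sum. Since $\Z^d$ is countable, we can choose shift-invariant versions. Define
\[
g_i(f)=(1-\pi_{1-i}/\pi_i)_+,
\]
evaluated at $\max(f,u)$, with $g_i=0$ when $\sup f\le u$ or $\pi_i=0$. Under hypothesis $i\in\{0,1\}$, take
\[
\mu_0=(1-g_0)\,\nu^0,\qquad\mu_1=g_i\,\nu^i .
\]
The measure $\mu_0$ is the same under both hypotheses.

We claim that
\begin{equation}\label{hidden}
\int_{\{f(0)>x\}}g_i\,d\nu^i\le C(ux)^{-(1+\rho)/2}\qquad(x\ge1).
\end{equation}
First let $x\ge u$. We have $g_i^2\pi_i\le4(\sqrt{\pi_0}-\sqrt{\pi_1})^2$. Conditioning on $f(0)=r$ in (\ref{tilt}) and applying Lemma \ref{hell} gives
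\begin{align*}
\int_{\{f(0)>x\}}g_i^2\,d\nu^i&\le4\int_x^\infty r^{-2}\,\mathrm H^2\big(\Pi_{1,\log(r/u)},\Pi_{1+\delta,\log(r/u)}\big)\,dr\\
&\le C\delta^2x^{-1}(x/u)^{(1-\rho)/2}.
\end{align*}
By the Cauchy--Schwarz inequality, the left side of (\ref{hidden}) is at most $C\delta x^{-1}(x/u)^{(1-\rho)/4}$. This implies (\ref{hidden}).

Now let $x<u$. If $g_i(f)>0$, then $f(s)>u$ for some $s$. By (\ref{biv}) and (\ref{mgf}),
\[
\nu^i\{f(0)>x,f(s)>u\}\le(ux)^{-1/2}e^{-\gamma(s)/8}.
\]
Apply the Cauchy--Schwarz inequality for each $s$, using the preceding second-moment bound at level $u$ and shift invariance. Summing over $s$ bounds the left side of (\ref{hidden}) by $C\delta u^{-1}(u/x)^{1/4}$. This again implies (\ref{hidden}).

\medskip
\noindent\emph{Conclusion of (c).} Condition (S2) follows from (\ref{hidden}), since $p^{-1/2}=u^{(1+\rho)/2}$. Condition (S3) follows from $\mu\le\nu^0+\nu^1$ and Lemma \ref{shape}. Condition (S4) follows from (\ref{pb2}).

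Under hypothesis $0$ we have $\mu=\nu^0$, so (S1) holds with no error. Under hypothesis $1$, the censored image of $\mu$ has density
\[
\pi_0-(\pi_0-\pi_1)_++(\pi_1-\pi_0)_+=\pi_1 .
\]
Thus (S1) holds with $\theta=\theta_{1+\delta}$ and no error when $x,y\ge u$. If $\min(x,y)<u$, then (\ref{hidden}) at level $\max(x,y)$ shows that $\mu$ and $\nu^0$ differ on $\{f(0)>x,f(h)>y\}$ by at most $C(xy)^{-(1+\rho)/2}$.

It remains to compare the two limits. They agree at $h=0$. For $h\ne0$, put $a=\beta\sqrt{\gamma(h)}$ and $v=\log(y/x)$. Since $\rho^2a^2/8+v^2/(2a^2)\ge\rho|v|/2$,
\[
|\partial_\beta\Lambda_{\theta_\beta}|=\frac{\sqrt{\gamma(h)}}{\sqrt{2\pi xy}}\exp\Big(-\frac{a^2}8-\frac{v^2}{2a^2}\Big)\le C\min(x,y)^\rho\,(xy)^{-(1+\rho)/2}.
\]
As $\delta\min(x,y)^\rho\le1$, this completes the proof of (S1).

Both fields therefore belong to $\cP$, and their parameters differ by at least $c\,m^{-\rho/(1+\rho)}$. By Proposition \ref{switch}(ii), the two-point argument applies with the field generated by $\mu_0$ as reference.
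\end{proof}

\subsection{Stations against days}

A rate $r_n$ is \emph{attainable} if some estimator has error $O_P(r_n)$ uniformly over $\cP$. It is the \emph{minimax rate} if, in addition, no rate $o(r_n)$ is attainable.

\begin{corollary}\label{cor}
Let $\tau=0$ or $\tau>d$, let $K\ge K_0$, and let $n\to\infty$ with $T=T_n\ge1$. Assume that $\rho\le1/3$, or that $G=\Z^d$ and $\alpha_-<2$.
\begin{itemize}
\item[(i)] The rate (\ref{usual}) is attainable if and only if $\tau\ge d(1+1/\rho)$ or $n=O(T^{\rho/(1+\rho)})$.
\item[(ii)] If $\tau<d(1+1/\rho)$, the minimax rate is
\[
\begin{cases}
T^{-\rho/(1+\rho)},&T^{\rho/(1+\rho)}\le n\le T^{d/\tau},\\[2pt]
(nT)^{-\tau\rho/\{(d+\tau)(1+\rho)\}},&n\ge T^{d/\tau},
\end{cases}
\]
where $T^{d/0}=\infty$. It is attained by the estimator of Theorem \ref{upper}.
\end{itemize}
\end{corollary}

\begin{proof}
We have
\[
\frac{T^{1/(1+\rho)}}{(nT)^{1/(1+2\rho)}}=\Big(\frac{T^{\rho/(1+\rho)}}{n}\Big)^{1/(1+2\rho)} .
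\]
Also, $\tau/(d+\tau)\ge(1+\rho)/(1+2\rho)$ if and only if $\tau\ge d(1+1/\rho)$. Thus $m^{-\rho/(1+\rho)}$ is bounded by a multiple of (\ref{usual}) exactly under the condition in (i), and Theorem \ref{upper} gives attainability.

If that condition fails, the ratio of the two rates tends to infinity along a subsequence on which $T\le n^{1+1/\rho}$. Theorem \ref{lower} then shows that (\ref{usual}) is not attainable. In (ii), the term $m^{-\rho/(1+\rho)}$ dominates, so the two theorems match. Finally, $m=T$ if and only if $n^\tau\le T^d$.
\end{proof}

\begin{example}
Take the planar Smith model with $\rho=1/4$. The usual rate is $(nT)^{-1/6}$, and the critical mixing exponent is $10$. Suppose that $\tau=4$. The usual rate is attainable up to $n=T^{1/5}$. From $n=T^{1/5}$ to $n=T^{1/2}$, the minimax rate stays at $T^{-1/5}$. After that it is $(nT)^{-2/15}$. Without mixing, it stays at $T^{-1/5}$ however large $n$ becomes.
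\end{example}

\section{Discussion}

The exponent $d(1+1/\rho)$ has a simple meaning. The arguments of \cite{cdg,bk} use an intermediate distance $r$, with anti-clustering below it and mixing above it. Condition (A1) controls the short-range sum when $r^du^{-\rho}\to0$. Condition (A2) controls the long-range sum when $ur^{d-\tau}\to0$. These requirements are compatible exactly when $\tau>d(1+1/\rho)$. The variance calculation behind Theorem \ref{upper} is of this kind. In the cases covered by Corollary \ref{cor}, the lower bound shows that the same exponent limits every estimator.

Consider the setting of Jeon and Smith, with $T$ fixed and $G=\R^d$. Given any $\tau>d$, take $\rho<\min\{1/3,d/(\tau-d)\}$. By Theorem \ref{lower}(b), every estimator misses the rate (\ref{usual}) by a power of $n$, along a subsequence, for some fixed field with Smith dependence in its bivariate tails. So no polynomial mixing rate chosen independently of $\rho$ suffices, together with the second-order condition, to give (\ref{usual}). We do not claim that these fields satisfy the further conditions imposed on densities and scores in \cite{js}.

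Some cases remain open. For $\rho>1/3$, our bounds do not match on $\R^d$, or for the Smith model on the lattice. For $0<\tau\le d$, Theorem \ref{lower} applies, but our only upper bound is the one that ignores mixing. Where (\ref{usual}) is attainable, we have not addressed whether it can be beaten. Finally, the threshold in Theorem \ref{upper} requires knowledge of $\rho$ and $\tau$.

\section*{Appendix}

\noindent\textbf{A. Proofs of Lemmas \ref{shape} and \ref{layers}}

\medskip
\noindent\emph{Proof of Lemma \ref{shape}.} We drop the subscript $\beta$. Let $\Omega(s)=\sup_{t\in Q}|Y(s+t)-Y(s)|$. Since $\sqrt\gamma$ is subadditive, $|\gamma(s+t)-\gamma(s)|\le C(1+\sqrt{\gamma(s)})$ for $t\in Q$. Stationarity of the increments of $W$ and Fernique's theorem give
\[
Ee^{k\Omega(s)}\le C_k\exp\{C_k\sqrt{\gamma(s)}\}.
\]
As $Q$ has measure one, $L\ge Y(s)-\Omega(s)$ and $L\ge-\Omega(0)$. The second inequality bounds the moments of $e^{-L}$. Averaging the two with weights $7/8$ and $1/8$ gives
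\[
F^*(s)\le\exp\{Y(s)/8+2\Omega(s)+\Omega(0)\}.
\]
H\"older's inequality and (\ref{mgf}) now give the bound on $\|F^*(s)\|_2$.

By the Borel--Cantelli lemma, $W(s)/\gamma(s)\to0$ almost surely as $|s|\to\infty$. Hence $L$ is finite and smooth in $\beta$. With $\dot Y=W-\beta\gamma$ and $\ddot Y=-\gamma$,
\[
\dot L=\int\dot YF,\qquad\ddot L=\int(\ddot Y+\dot Y^2)F-\dot L^2 .
\]
Since $\int F=1$, Jensen's inequality gives
\[
E|\dot L|^k\le\int\|\dot Y(s)\|_{2k}^k\,\|F(s)\|_2\,ds\le C_k\qquad(k\ge1).
\]
The same argument applies to $\ddot L$. \hfill$\square$

\medskip
\noindent\emph{Proof of Lemma \ref{layers}.} In layer $j$ we have $\zeta\in[e^{j-1},e^{j+1}]$, a set of $\zeta^{-2}d\zeta$-measure at most $Ce^{-j}$. On this set,
\[
1\{\zeta F^*(-w)>x\}\le\{e^{j+1}F^*(-w)/x\}^{1/2}.
\]
Integrating over $w$ and using Lemma \ref{shape} gives (\ref{far}) and the second bound in (\ref{marg}). The first bound in (\ref{marg}) follows from (\ref{biv}).

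Now write $Y=Y_\beta(h)$, $L=L_\beta$ and $v=\log(y/x)$. By (\ref{tilt}), $J_j(\beta)=E\Psi(A,L)$, where
\[
A=\log x+(v-Y)_+,\qquad\Psi(A,L)=\int_A^\infty\varphi(t+L-j)\,e^{-t}\,dt .
\]
Replace $t_+$ in the definition of $A$ by its convolution $\psi(t)$ with a smooth symmetric probability kernel of small support. Then $\psi\ge t_+$, $0\le\psi'\le1$, $\psi''\ge0$ and $\int\psi''=1$. We show that the smoothed $J_j$ and its first two derivatives are bounded by $C\Delta_j$, uniformly in $\psi$. Taylor's formula then gives (\ref{taylor}), and the inequalities persist as $\psi\to t_+$.

The function $\Psi$ and its partial derivatives up to order two are bounded by $Ce^{-A}1\{A+L\le j+1\}$. Also $A\ge\log z-Y/2$. For either $q\in\{0,q_1\}$, they are therefore bounded by $Ce^{qj}z^{-1-q}U$, where
\[
U=e^{kY-qL},\qquad k=(1+q)/2<1 .
\]
By the chain rule, it is enough to bound
\[
E\big[U(1+\dot Y^2+|\ddot Y|+\dot L^2+|\ddot L|)\big]\quad\text{and}\quad E\big[U\psi''(v-Y)\dot Y^2\big]
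\]
by constants.

For the first expectation, choose $k'>1$ with $kk'<1$. Then $\|e^{kY}\|_{k'}\le e^{-c\gamma(h)}$ by (\ref{mgf}). By Lemma \ref{shape}, every moment of the remaining factors grows at most polynomially in $\gamma(h)$. H\"older's inequality gives the bound.

The second expectation vanishes if $h=0$. Otherwise put $a=\beta\sqrt{\gamma(h)}$ and write $Y=aZ-a^2/2$, with $Z$ standard normal. Then $\dot Y=a(Z-a)/\beta$. Jensen's inequality gives $-L\le-\int_QY_\beta$. This last variable is jointly Gaussian with $Z$ and has bounded mean and variance, so $E(e^{-qL}\mid Z)\le Ce^{C|Z|}$. Integrating against the density of $Y$ and using $\int\psi''=1$, we bound the second expectation by
\[
C\sup_{a>0,\ t\in\R}a(t-a)^2\exp\{kat-ka^2/2-t^2/2+C|t|\}.
\]
The quadratic form in the exponent is negative definite because $0<k<1$. The supremum is therefore finite. \hfill$\square$

\bigskip
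\noindent\textbf{B. Proof of Lemma \ref{hell}}

\medskip
Hellinger distances converge along increasing $\sigma$-fields. It is therefore enough to prove the bound for the coordinates in a finite set $A\subset\Z^d\setminus\{0\}$, with a constant independent of $A$.

Since $\alpha_-<2$, the increments of $W$ have spectral density proportional to $(\xi^\top\Sigma_*\xi)^{-(d+\alpha_-)/2}$. This is bounded below on $[-\pi,\pi]^d$. By Parseval's identity, the eigenvalues of the covariance matrix $\Gamma$ of $W_A$ are bounded below by a positive constant. The coordinates of $U=\Gamma^{-1}W_A$ thus have bounded variances.

The score for $\beta$ based on the uncensored vector $(Y_\beta(s))_{s\in A}$ is $\sum_{s\in A}D_s$, where
\[
D_s=U_s\{W(s)/\beta-\gamma(s)\}-1/\beta .
\]
We have $\|D_s\|_4\le C\{1+\gamma(s)\}$. Let $\mathcal F_s$ be generated by the coordinates in $A\setminus\{s\}$. The conditional normal law gives $E(U_s\mid\mathcal F_s)=0$ and $E\{U_sW(s)\mid\mathcal F_s\}=1$. Hence $E(D_s\mid\mathcal F_s)=0$.

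Let $\mathcal C_s$ be generated by $\mathcal F_s$ and $\max\{Y_\beta(s),-l\}$. Put $B_s=\{Y_\beta(s)>-l\}$ and $r_s=P(B_s\mid\mathcal F_s)$. The event $B_s\cup\{r_s>1/2\}$ belongs to $\mathcal C_s$ and has probability at most $3P(B_s)$. On its complement,
\[
|E(D_s\mid\mathcal C_s)|=\frac{|E(D_s1_{B_s}\mid\mathcal F_s)|}{1-r_s}\le2E(|D_s|1_{B_s}\mid\mathcal F_s).
\]
Applying H\"older's inequality to both parts gives
\[
\|E(D_s\mid\mathcal C_s)\|_2\le4\|D_s\|_4\,P(B_s)^{1/4}.
\]
Markov's inequality and (\ref{mgf}) give $P(B_s)\le\exp\{(1-\rho)l-\rho(1-\rho)\gamma(s)/2\}$.

Differentiability in quadratic mean passes to any statistic, and the score of the statistic is the conditional expectation of the original score \cite{ly}. The censored vector is measurable with respect to every $\mathcal C_s$. Its Fisher information $\mathcal I(\beta)$ therefore satisfies
\[
\sqrt{\mathcal I(\beta)}\le\sum_{s\in A}\|E(D_s\mid\mathcal C_s)\|_2\le Ce^{(1-\rho)l/4}.
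\]
The Hellinger distance is at most $\frac12|\beta-\beta'|\sup_I\sqrt{\mathcal I}$, which proves the lemma. \hfill$\square$

\bigskip
\noindent\textbf{C. Proof of Theorem \ref{upper}}

\medskip
Write $\theta_0=\theta(P)$. Let $\cL^*(\theta)$ be the expectation that $\cL(\theta)$ would have, given the stations, if every pair had distribution function $\exp(-V_{\theta_0})$. We show that $\nabla(\cL-\cL^*)$ is uniformly of order $u^{-\rho}$ and that $\cL^*$ falls off quadratically from $\theta_0$.

\medskip
\noindent\emph{Step 1: exceedance counts.} Let $x,y\in\{0\}\cup[u,\infty)$ with $z=\max(x,y)\ge u$. Put
\[
I_{tij}=1\{X_t(s_i)>x,\ X_t(s_j)>y\},
\]
and let $P^*_{ij}$ be the probability of this event under $\exp(-V_{\theta_0})$. We claim that, for any weights $|c_{ij}|\le1$ depending only on the stations,
\begin{equation}\label{count}
\Big\|\frac u{nT}\sum_t\sum_{(i,j)\in\cE}c_{ij}(I_{tij}-P^*_{ij})\Big\|_2\le Cu^{-\rho}(u/z)^c .
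\end{equation}

By (\ref{poisson}) with the deterministic intensity of the max-stable process, the max-stable law also satisfies (A1). Given the stations, the mean of $I_{tij}-P^*_{ij}$ is therefore at most $Cu^{-1-\rho}(u/z)^{1/2}$ in absolute value. Since $\|\#\cE\|_2\le Cn$, the bias satisfies (\ref{count}).

For the variance, assume by symmetry that $x=z$, and put $\varepsilon_z=z^{-1-\rho}$. Consider two pairs $(i,j)$ and $(k,l)$ on the same day, with $h=s_k-s_i$. The absolute covariance of their indicators is at most
\[
\max\big[P\{X(0)>z,X(h)>z\},\ P\{X(0)>z\}^2\big]\le\chi_{\theta_0}(h)/z+C\varepsilon_z .
\]
By (A2), it is also at most $C(1+|h|)^{-\tau}$. It is therefore bounded by
\[
\Upsilon(h)=\chi_{\theta_0}(h)/z+C\min\{\varepsilon_z,(1+|h|)^{-\tau}\}.
\]

Let $d_i$ be the number of $j$ with $(i,j)\in\cE$. Given $s_i$ and $s_k$, each of $d_i$ and $d_k$ is dominated by one plus a binomial variable with bounded mean. Hence $E(d_id_k\mid s_i,s_k)\le C$. The expected conditional variance of the normalized sum in (\ref{count}) is consequently at most
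\[
\frac{Cu^2}{nT}\Big\{\Upsilon(0)+\int_{|h|\le C\lambda_n}\Upsilon(h)\,dh\Big\}
\le\frac{Cu^2}{nT}\Big\{\frac1z+\min\big(n\varepsilon_z,\ \varepsilon_z^{1-d/\tau}\big)\Big\}.
\]
The second entry of the minimum is omitted when $\tau=0$.

At $z=u$, the first term is at most $Cu^{-2\rho}$ because $u^{1+2\rho}\le nT$. For the second term, $\varepsilon_u\ge1/m$. If $m=T$, then $n\varepsilon_u/(nT)\le\varepsilon_u^2$. If $m>T$, then $\varepsilon_u^{1-d/\tau}/(nT)\le\varepsilon_u^2$. In both cases the second term is at most $Cu^2\varepsilon_u^2=Cu^{-2\rho}$. For $z>u$, each term gains a positive power of $u/z$. This proves (\ref{count}).

\medskip
\noindent\emph{Step 2: derivatives of the likelihood.} Let $\mathcal U$ be a bounded open neighbourhood of $\Theta$ on whose closure $\Sigma$ is positive definite and $\alpha>0$. With $A=a/2+a^{-1}\log(y/x)$ and $\phi=\Phi'$,
\[
-V_x=\frac{\Phi(A)}{x^2},\qquad-V_y=\frac{\Phi(a-A)}{y^2},\qquad-V_{xy}=\frac{\phi(A)}{ax^2y}.
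\]
All derivatives of $\log\Phi$ and $\log\phi$ grow at most polynomially. All derivatives of positive order of $(t,t')\mapsto\log(e^t+e^{t'})$ are bounded.

Let $g$ be any derivative of positive order of (\ref{lik}) in $\theta$. On each of the four regions in (\ref{lik}), $g$ and its derivatives in $(\log x,\log y)$ are therefore bounded by polynomials in $(\log x,\log y)$. The bounds are uniform in $u\ge1$, $\theta\in\mathcal U$ and $1/2\le|h|\le3$.

Let $\varpi$ be Lebesgue measure on $[0,\infty)$ plus a unit mass at $0$. The mass at $0$ accounts for the jumps of $g$ at the threshold. The fundamental theorem of calculus gives
\begin{multline*}
g=g_0+\int k_1(t)\,1\{X>ue^t\}\,\varpi(dt)+\int k_2(t')\,1\{X'>ue^{t'}\}\,\varpi(dt')\\
+\iint k_3(t,t')\,1\{X>ue^t,\ X'>ue^{t'}\}\,\varpi(dt)\,\varpi(dt').
\end{multline*}
Here $g_0$ does not depend on the observations, and $k_1,k_2,k_3$ are polynomially bounded, uniformly in $u,\theta,h$.

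The term $g_0$ cancels in $\cL-\cL^*$. By Minkowski's inequality and (\ref{count}), every derivative of $\cL-\cL^*$ of positive order has $L^2$ norm at most $Cu^{-\rho}$, uniformly in $\theta\in\mathcal U$. The Sobolev embedding theorem on $\mathcal U$ then gives
\begin{equation}\label{grad}
\Big\|\sup_\Theta|\nabla(\cL-\cL^*)|\Big\|_2\le Cu^{-\rho}.
\end{equation}

\medskip
\noindent\emph{Step 3: curvature.} The difference $\cL^*(\theta_0)-\cL^*(\theta)$ is $u/n$ times a sum of Kullback--Leibler divergences between censored pairs. Each divergence is at least $(\sqrt{r_{\theta_0}}-\sqrt{r_\theta})^2$, where
\[
r_\theta=1-\exp[-\{2-\chi_\theta(h)\}/u]\le2/u
\]
is the probability of at least one exceedance. It follows that
\[
\cL^*(\theta_0)-\cL^*(\theta)\ge\frac cn\sum_{(i,j)\in\cE}\{\chi_\theta(s_j-s_i)-\chi_{\theta_0}(s_j-s_i)\}^2 .
\]

Consider the finitely many lags $e_i$ and $e_i+e_j$ with $i\le j$, where the $e_i$ are the unit vectors. The values of $\chi_\theta$ at these lags determine $\theta$ smoothly. Indeed, $\gamma_\theta(2e_1)/\gamma_\theta(e_1)=2^\alpha$, and $\Sigma^{-1}$ is then obtained by polarization. By compactness, at least one of these lags satisfies
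\[
|\chi_\theta(h)-\chi_{\theta_0}(h)|\ge c|\theta-\theta_0| .
\]
Since $\Theta$ is convex and $\nabla_\theta\chi_\theta(h)$ is uniformly continuous, the same inequality holds, with a smaller $c$, on a ball of fixed radius about that lag.

The number of station pairs whose lag lies in any one of these balls has mean at least $cn$ for large $n$, and variance at most $Cn$. Hence, with probability at least $1-C/n$,
\[
\cL^*(\theta_0)-\cL^*(\theta)\ge c|\theta-\theta_0|^2\qquad\text{for all }\theta\in\Theta .
\]
On this event, $\cL(\hat\theta_u)\ge\cL(\theta_0)$ implies
\[
c|\hat\theta_u-\theta_0|^2\le|\hat\theta_u-\theta_0|\,\sup_\Theta|\nabla(\cL-\cL^*)| .
\]
The theorem follows from (\ref{grad}) and Markov's inequality, because $u^{-\rho}$ is the larger of the two terms in the stated rate. \hfill$\square$

\end{document}
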